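\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title{\LARGE \bf A Computational Threshold for the Robustness of Random Interdependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of deciding whether a random interdependent network is $r$-robust. The network has $k$ arbitrary layers of $n$ nodes, joined by independent random edges with mean inter-layer degree $d$, where $k,r\ge2$ are fixed. It is known that the network is robust with high probability, whatever its layers, once $d\ge(1+\epsilon)\ln n$. For layers fixed in advance, we give a polynomial-time test that never errs and that reaches a decision with high probability as soon as $d\ge 2r+C\sqrt r$, for an absolute constant $C$. Our main result is a nearly matching lower bound. If $r$ is large in terms of $k$ and $n^{-1/r}\ll d\le 2r-C\sqrt{r\ln r}$, then no polynomial-time algorithm is correct with probability $3/4$ for all layers, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $r\ge2$, the lower bound holds with a smaller positive constant as the upper limit on $d$. Finally, if the layers may be chosen after the random edges, we show that hardness persists up to $d=(1-\epsilon)\ln n$.
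\end{abstract}

\section{Introduction}\label{sec:intro}

Large systems are often assembled by linking subnetworks that were built separately. Whether the result can run a consensus protocol in the presence of malicious nodes depends on a property called {\it $r$-robustness} \cite{LeBlanc}, which is difficult to check. Zhang, Fata and Sundaram proved that deciding it is coNP-complete for every $r\ge2$ \cite{Zhang}. The known exact methods rely on exhaustive search or integer programming \cite{LK,Usevitch}, and the sampling algorithm of \cite{Yi} allows an additive error proportional to the size of the network.

Moradi Shahrivar, Pirani and Sundaram showed that random interconnections can remove this difficulty \cite{MPS,MPSjournal}. Their model has $k$ arbitrary {\it layers} of $n$ nodes, and each pair of nodes from different layers is joined independently with probability $p$. Let $d=(k-1)np$ be the mean inter-layer degree. They proved that when $d-\ln n-(r-1)\ln\ln n\to\infty$, the network is $r$-robust with high probability for every choice of layers. For smaller $d$ the layers can matter, and they proposed the role of the layers as a subject for further study. An ideal improvement of their result would be a usable criterion that applies to arbitrary layers at smaller $d$. In this paper, we determine how far such an improvement can go.

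We show that the limit is a constant mean degree, equal to $(2+o(1))r$ for large $r$. Our main result is the lower bound. We construct layers for which the network, with high probability over the interconnections, is $r$-robust exactly when a given Boolean formula is unsatisfiable. For $r$ large in terms of $k$, the construction covers the range $n^{-1/r}\ll d\le 2r-C\sqrt{r\ln r}$. For every $r\ge2$, it covers $n^{-1/r}\ll d\le d_0(r)$ with a constant $d_0(r)>0$. The lower end of these ranges is best possible, since for $d\ll n^{-1/r}$ the network fails to be robust with high probability, whatever its layers.

Next, we show that for $d\ge2r+C\sqrt r$ there is a polynomial-time test that is never wrong and, for any layers fixed in advance, gives an answer with high probability. Thus a linear number of random edges makes the problem tractable, whereas the guarantee of \cite{MPS} needs order $n\ln n$ of them. That guarantee, however, survives even if the layers are chosen {\it after} the random edges. In this stronger model we prove hardness for $n^{-1/r}\ll d\le(1-\epsilon)\ln n$. There, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves on the threshold of \cite{MPS} by any constant factor.

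Our question is one of smoothed analysis \cite{ST}. Structural effects of adding random edges to a fixed graph are studied in \cite{BFKM,KRS}, and a lower bound of the same logical form as ours was recently obtained for the verification of neural networks \cite{Soltanalian}. The closest result in method to our last one is due to Feige and Kilian \cite{FK}, who hide hard instances on isolated nodes of a semirandom graph, and we borrow that idea. It is not available for our main result, where the layers are fixed first and a typical node can receive almost $2r$ random edges. We know of no earlier result on the complexity of $r$-robustness under random perturbations below the threshold of \cite{MPS}.

\section{Graph Definitions and Background}\label{sec:defs}

Graphs are undirected and simple unless stated otherwise. For a graph $G=(V,E)$ and $S\subseteq V$, we write $G[S]$ for the induced subgraph and $\partial S$ for the set of edges with exactly one end in $S$. We call $S$ {\it connected} if $G[S]$ is connected. The second smallest Laplacian eigenvalue $\lambda_2(G)$ satisfies \cite{HLW}
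\begin{equation}\label{eq:cheeger}
|\partial S|\ge\tfrac12\lambda_2(G)|S|\qquad\text{whenever }|S|\le|V|/2 .
\end{equation}
For a binomial random variable $X$ and $t>0$, we use the Chernoff bounds \cite[Theorem 2.1]{JLR}
\begin{equation}\label{eq:chernoff}
\Prob(X\ge\E X+t)\le \exp\Big(-\frac{t^2}{2(\E X+t/3)}\Big),\qquad
\Prob(X\le\E X-t)\le \exp\Big(-\frac{t^2}{2\E X}\Big).
\end{equation}

We also need two spectral results. The first provides Ramanujan graphs of large girth. The second extends a theorem of Feige and Ofek \cite{FO}; in it, $\|\cdot\|$ is the spectral norm.

\begin{proposition}[Lubotzky, Phillips and Sarnak \cite{LPS}]\label{prop:lps}
Let $P\equiv1\pmod 4$ and $Q\equiv1\pmod{4P}$ be primes. In time polynomial in $Q$, one can construct a $(P+1)$-regular graph $\Gamma$ on $Q(Q^2-1)/2$ nodes with girth at least $2\log_PQ$ and $\lambda_2(\Gamma)\ge(\sqrt P-1)^2$.
\end{proposition}

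\begin{proposition}[Le, Levina and Vershynin {\cite[Theorem 2.1]{LLV}}]\label{prop:llv}
Let $A$ be the adjacency matrix of a random graph on $N$ nodes with independent edges and largest edge probability $p$. With probability at least $1-1/N$, the following holds. If all edges incident to any set of at most $10/p$ nodes are deleted, and the remaining graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\E A\|\le c(\sqrt{Np}+\sqrt{d'})$, where $c$ is an absolute constant.
\end{proposition}

\subsection{Robustness and Closed Sets}

Throughout, $r\ge2$ is a fixed integer.

\begin{definition}[\cite{LeBlanc}]
A set $S$ of nodes is {\it closed} if each of its nodes has at most $r-1$ neighbors outside $S$. (In the terminology of \cite{LeBlanc}, $S$ is not $r$-reachable.) A graph is {\it $r$-robust} if it does not have two disjoint nonempty closed sets.
\end{definition}

We will use the following immediate consequences without further comment.
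\begin{itemize}
\item A union of closed sets is closed, so every set has a largest closed subset. This subset is found in polynomial time by {\it peeling}: as long as some node has at least $r$ neighbors outside the current set, delete it.
\item If $S$ is closed, then $|\partial S|\le(r-1)|S|$, and every component of $G[S]$ is closed.
\item If $S$ is closed in $G$, then its restriction to any subgraph is closed in that subgraph.
\end{itemize}

\section{Random Interdependent Networks}\label{sec:model}

We work in the model of \cite{MPS} with Bernoulli interconnections, with $k\ge2$ fixed.

\begin{definition}
Let $G_1,\dots,G_k$ be graphs, called {\it layers}, on disjoint sets $V_1,\dots,V_k$ of $n$ nodes each. Let $G_p$ contain each pair of nodes from different layers independently with probability $p=p(n)$. The {\it random interdependent network} $G$ is the union of $G_1,\dots,G_k$ and $G_p$.
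\end{definition}

We write $V$ for the node set, $N=kn$ and $d=d(n)=(k-1)np$, so that $Np\le2d$. We assume that $p(n)$ is rational and computable in time polynomial in $n$. An event holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to $1$. For a 3-CNF formula $\varphi$, let $|\varphi|$ be the number of variables plus the number of clauses. In statements involving $\varphi$, limits are taken as $|\varphi|\to\infty$, uniformly in $\varphi$.

\begin{definition}\label{def:easyhard}
Robustness is {\it easy at $p$} if there is a deterministic polynomial-time algorithm that receives $G$ with its partition into layers, and either correctly decides whether $G$ is $r$-robust or answers ``unknown.'' The probability of ``unknown'' must tend to $0$, uniformly over the layers.

Robustness is {\it hard at $p$} if there is a deterministic polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an integer $n\ge|\varphi|$ and layers $G_1,\dots,G_k$ such that, a.a.s.,
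\begin{equation}\label{eq:goal}
G\text{ is $r$-robust}\iff\varphi\text{ is unsatisfiable.}
\end{equation}
\end{definition}

Hardness at $p$ has two consequences. First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides the robustness of $G$ correctly with probability at least $3/4$ for all layers and all large $n$. Here the probability includes the choice of $G_p$. Indeed, one could decide satisfiability by building the layers, sampling $G_p$ and running the algorithm. Second, unless $\mathrm{P}=\mathrm{NP}$, no condition on the layers that can be checked in polynomial time separates those for which $G$ is robust with probability above $0.99$ from those for which this probability is below $0.01$.

The next lemma identifies the point below which the problem is trivial.

\begin{lem}\label{lem:sparse}
If $nd^r\to0$, then a.a.s.\ $G$ is not $r$-robust, whatever the layers. If $nd^r\to\infty$, then the following event $\mathcal E$ holds a.a.s.: for all $i\ne i'$, at least $2r$ nodes of $V_i$ have $r$ or more neighbors in $V_{i'}$.
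\end{lem}

\begin{IEEEproof}
The expected number of nodes of degree at least $r$ in $G_p$ is at most $Nd^r$. If there is no such node, then $V_1$ and $V_2$ are closed. For the second claim, the nodes of $V_i$ have $r$ or more neighbors in $V_{i'}$ independently, each with probability $\Omega(\min\{1,d^r\})$. Their number is therefore binomial, with mean tending to infinity.
\end{IEEEproof}

\section{Hardness of Deciding Robustness}\label{sec:hard}

Our main result is the following lower bound.

\begin{thm}\label{thm:hard}
There are positive constants $d_0(r)$ and $r_0(k)$, and an absolute constant $C$, with the following property. Let $k,r\ge2$ be fixed and let $nd^r\to\infty$. Then robustness is hard at $p$ if either
\begin{enumerate}
\item[(a)] $d\le d_0(r)$, or
\item[(b)] $r\ge r_0(k)$ and $d\le2r-C\sqrt{r\ln r}$.
\end{enumerate}
\end{thm}

The layers are built from a graph $L$ that encodes $\varphi$ with a gap. If $\varphi$ is satisfiable, then $L$ splits into two parts in which each node has at most $w$ outside neighbors, and the split survives the loss of a sparse random set of nodes. If $\varphi$ is unsatisfiable, then one of any two disjoint nonempty closed sets has many nodes with $2w$ outside neighbors.

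\begin{lem}\label{lem:gadget}
For each $r\ge2$ there is an integer $\Delta\ge64r$, with $\Delta=O(r)$, for which the following holds. Fix an integer $1\le w\le r$. Given a 3-CNF formula $\varphi$ and an integer $q\ge1$, one can construct in time polynomial in $|\varphi|$ and $q$ a graph $L$ on $\nu=bM\ge q$ nodes. Its nodes are partitioned into $b\ge|\varphi|$ {\it fibers} of size $M\ge\max\{b^3/3,4r\}$, one of which is a distinguished fiber $\Phi_0$, and it has these properties.
\begin{enumerate}
\item[(i)] A closed set of $L$ that meets a fiber contains more than $M/4$ of its nodes. Two disjoint closed sets never meet the same fiber.
\item[(ii)] If $\varphi$ is unsatisfiable, then any two disjoint nonempty closed sets of $L$ can be named $S_1,S_2$ so that, for $l=1,2$, the set $S_l$ meets a fiber whose nodes all have at least $lw$ neighbors outside $S_l$.
\item[(iii)] If $\varphi$ is satisfiable, then the nodes split into parts $L_\T\supseteq\Phi_0$ and $L_\F$, each of size at most $(\frac12+\frac1{4r})\nu$, such that every node has at most $w$ neighbors in the other part.
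\item[(iv)] Let $J$ be either part in (iii), and mark its nodes independently, each with probability at most $\Delta^{-64}$. Then a.a.s.\ there is a nonempty set $J'\subseteq J$ of unmarked nodes, with $|J\setminus J'|\le\nu/\Delta^5$, such that every node of $J'$ has at most $w$ neighbors in $L$ outside $J'$.
\end{enumerate}
\end{lem}

We prove the lemma in Appendix~\ref{app:gadget}. The construction writes $\varphi$ into a small multigraph, and then replaces each vertex by a fiber, using permutations taken from a Ramanujan graph. Expansion gives (i), and large girth gives (iv). We now use $L$ in two different ways, according to the size of $d$.

\subsection{Weak Interconnections}\label{sec:weak}

Let $a=\lfloor r/2\rfloor$, $w=r-a$ and
\[
d_0(r)=\frac ae\,\Delta^{-64/a}.
\]
Note that $w\le r-1$ and $2w\ge r$. Take $L$ from Lemma~\ref{lem:gadget} with this $w$, and let $n\ge\nu$. The layer $G_1$ consists of $L$ and $n-\nu$ further nodes, each joined to the same $r$ nodes of $\Phi_0$. The layers $G_2,\dots,G_k$ are complete graphs.

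\begin{lem}\label{lem:weak}
Suppose that $nd^r\to\infty$, $n\ge\nu^3$ and $d\le d_0(r)$. Then \eqref{eq:goal} holds a.a.s.\ for these layers.
\end{lem}

\begin{IEEEproof}
Let $\varphi$ be unsatisfiable, assume $\mathcal E$, and suppose that $G$ has two disjoint nonempty closed sets. A closed set that meets $V_1$ meets $L$, because each further node has $r$ neighbors in $L$. If both sets met $V_1$, then by (ii) one of them would contain a node with $2w\ge r$ outside neighbors. So one of them, say $S$, misses $V_1$ and meets some $V_i$ with $i\ge2$. As $G_i$ is complete, $S$ omits at most $r-1$ nodes of $V_i$. By $\mathcal E$, it contains a node with $r$ neighbors in $V_1$, which is a contradiction.

Now let $\varphi$ be satisfiable. The probability that some node outside $V_1$ has two neighbors in $L$ is at most $N(\nu p)^2=O(1/\nu)$. Together with (iii), this shows that $V\setminus L_\F$ is a.a.s.\ closed. Mark the nodes of $L_\F$ whose degree in $G_p$ is at least $a$. These nodes lie in one layer, so the marks are independent, and each has probability at most $(ed/a)^a\le\Delta^{-64}$. Let $J'\subseteq L_\F$ be the set given by (iv). Each of its nodes has at most $w+(a-1)=r-1$ neighbors in $G$ outside $J'$. Hence $J'$ and $V\setminus L_\F$ are disjoint nonempty closed sets.
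\end{IEEEproof}

\subsection{Interconnections Near the Threshold}\label{sec:strong}

In the previous construction one closed set is small, so it must absorb all the random edges at its nodes. To reach $d\approx2r$, we let both sets occupy about half of every layer. The random edges then use up about $d/2$ of the $r-1$ outside neighbors allowed to a node. We use up most of the rest with hubs, leaving enough room for $w$ further outside neighbors but not for $2w$. The random edges therefore help to enforce the formula.

Let
\[
s=2+\big\lceil12\sqrt{r\ln\Delta}\,\big\rceil,\qquad w=5s .
\]
Since $\Delta=O(r)$, we have $s=O(\sqrt{r\ln r})$ and $d_0(r)/r\to1/(2e)>1/6$ as $r\to\infty$. We can thus choose $r_0(k)$ so that every $r\ge r_0(k)$ satisfies
\begin{equation}\label{eq:r0}
\frac{r}{12(k-1)}\ge7s+2\qquad\text{and}\qquad d_0(r)\ge\frac r6 .
\end{equation}
In particular $w\le r$. Take $L$ from Lemma~\ref{lem:gadget} with this $w$, let $n=\nu+r$, and suppose that $d\le2r-12s$. Put
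\[
\mu=\lceil d/2\rceil,\qquad j=r-\mu-6s\ge0 .
\]
Layer $i$ consists of a copy $L_i$ of $L$ and $r$ extra nodes. Of these, $j$ are {\it hubs}, joined to every node of $L_i$. Each of the other $r-j$ is joined to $r$ nodes of $L_i$, and these neighborhoods are pairwise disjoint.

\begin{lem}\label{lem:strong}
Suppose that $r\ge r_0(k)$ and $r/6\le d\le2r-12s$. Then \eqref{eq:goal} holds a.a.s.\ for these layers.
\end{lem}

\begin{IEEEproof}
{\it Unsatisfiable formulas.} Fix a fiber $\Phi$ of one layer and a union $U$ of fibers of the other layers. The number of neighbors in $U$ of a node of $\Phi$ has mean $p|U|$ and variance at most $2r$. By Chebyshev's inequality, it is at most $p|U|-s$ with probability at most $2r/s^2\le1/8$. These events are independent over $\Phi$. By \eqref{eq:chernoff}, the probability that at least $M/4$ of them occur is at most $e^{-M/32}$. There are at most $kb\,2^{kb}$ pairs $(\Phi,U)$, and $M\ge b^3/3$. So a.a.s., for every pair, fewer than $M/4$ nodes of $\Phi$ have at most $p|U|-s$ neighbors in $U$. Assume this, and assume $\mathcal E$.

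For a closed set $S$ of $G$, let $U_i(S)$ be the union of all fibers outside layer $i$ that $S$ does not meet. Suppose that $S$ meets a fiber of $L_i$ whose nodes all have at least $x$ neighbors in $V_i\setminus S$. By (i), $S$ contains a node of this fiber with more than $p|U_i(S)|-s$ neighbors in $U_i(S)$. Since $S$ is closed,
\begin{equation}\label{eq:budget}
x+p|U_i(S)|<r+s .
\end{equation}
Now suppose that $S_1,S_2$ are disjoint nonempty closed sets of $G$. A closed set that meets $V_i$ meets $L_i$, since every extra node has at least $r$ neighbors there. We distinguish two cases.

First, suppose that some layer $i$ meets both sets. By (i), each set has more than $M/4\ge r$ nodes in $L_i$, so the hubs of this layer belong to neither. By (ii), after renaming, \eqref{eq:budget} holds for $S_l$ with $x=j+lw$, for $l=1,2$. By (i), no fiber meets both sets, so
\[
p|U_i(S_1)|+p|U_i(S_2)|\ge(k-1)\nu p=d-o(1)\ge2\mu-3 .
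\]
Adding the two instances of \eqref{eq:budget} gives $2j+3w+2\mu-3<2r+2s$. The left side equals $2r+3s-3$, so $s<3$, which is false.

Second, suppose that no layer meets both sets. Then one of them, say $S$, misses at least $k/2$ layers. Let $i$ be a layer that it meets. By $\mathcal E$, at least $r$ nodes of $L_i$ have $r$ neighbors in a layer that $S$ misses. These nodes are not in $S$, and hence neither are the hubs of layer $i$. Thus \eqref{eq:budget} holds with $x=j$. Moreover,
\[
p|U_i(S)|\ge\frac k2\,\nu p=\frac d2+\frac{d}{2(k-1)}-o(1)\ge\mu-2+\frac{r}{12(k-1)} .
\]
Substituting into \eqref{eq:budget} gives $r/(12(k-1))<7s+2$, contrary to \eqref{eq:r0}. So $G$ is a.a.s.\ $r$-robust.

{\it Satisfiable formulas.} Let $D$ be the union of the $k$ copies of $L_\T$, or the union of the $k$ copies of $L_\F$. These two sets are disjoint, so it suffices to show for each that it a.a.s.\ contains a nonempty closed set.

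The difficulty is that peeling $D$ can spread along the random edges inside $D$. We handle this with the sequential exposure used for threshold epidemics and bootstrap percolation in \cite{Scalia,JLTV}. First reveal all inter-layer pairs that have an end outside $D$. For $v\in D$, let $y_v$ be the number of inter-layer neighbors of $v$ outside $D$. Take further independent Bernoulli$(p)$ variables $\xi_{v,t}$ for $v\in D$ and $t\ge1$. Peel $D$, always deleting the first eligible node in a fixed order. When the $t$-th node $u_t$ is deleted, join it to a remaining node $v$ of a different layer if and only if $\xi_{v,t}=1$. When peeling stops, sample the unrevealed pairs independently. The choice of $u_t$ depends only on pairs already revealed, and each pair is decided once, by a fresh variable. This procedure therefore generates $G_p$ with the correct distribution.

Let $\tau=\lfloor k\nu/\Delta^5\rfloor$ and $\eta_v=y_v+\sum_{t\le\tau}\xi_{v,t}$. The variables $\eta_v$, $v\in D$, are independent and binomial. By (iii) and $d\le2r$,
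\[
\E\eta_v\le d\Big(\frac12+\frac1{4r}\Big)+o(1)+\frac{2d}{\Delta^5}\le\mu+1 .
\]
Mark $v$ if $\eta_v\ge\mu+s-1$. Since $\mu+1+s/3\le r$, the bound \eqref{eq:chernoff} shows that a mark has probability at most $\exp(-(s-2)^2/(2r))\le\Delta^{-72}$. Apply (iv) in each layer, and let $D'$ be the union of the resulting sets. A.a.s.\ $D'$ exists, is nonempty, and satisfies $|D\setminus D'|\le\tau$.

We claim that no node of $D'$ is deleted. Otherwise, let $v=u_t$ be the first. Then $t-1\le\tau$, and just before step $t$ the current set contains $D'$. Outside that set, $v$ has at most $w$ neighbors in its copy of $L$, at most $j+1$ among the extra nodes of its layer, and at most $\eta_v\le\mu+s-2$ in other layers. The total is at most $w+j+\mu+s-1=r-1$, so $v$ was not eligible. Hence peeling ends with a closed set that contains $D'$.
\end{IEEEproof}

The two constructions together give the theorem.

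\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Build the graph $L$ of Section~\ref{sec:weak} with $q=1$, and let $\nu_1$ be its number of nodes. For (a), apply Lemma~\ref{lem:weak} with $n=\nu_1^3$.

For (b), choose $C$ so that $12s\le C\sqrt{r\ln r}$ for all $r\ge2$. Build also the graph $L$ of Section~\ref{sec:strong} with $q=\nu_1^3$, let $\nu_2$ be its number of nodes, and put $n=\nu_2+r\ge\nu_1^3$. Compute $d(n)$. If $d(n)\ge r/6$, use the layers of Lemma~\ref{lem:strong}. Otherwise $d(n)\le d_0(r)$ by \eqref{eq:r0}, and we use the layers of Lemma~\ref{lem:weak}. All steps take time polynomial in $|\varphi|$.
\end{IEEEproof}

\subsection{Layers That Depend on the Interconnections}

The guarantee in \cite{MPS} comes from the robustness of $G_p$ alone, so it also holds for layers chosen with knowledge of $G_p$. We say that robustness is {\it hard at $p$ for adaptive layers} if the hardness condition in Definition~\ref{def:easyhard} holds for an algorithm that first chooses $n$, is then shown $G_p$, and then outputs the layers. As before, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this rules out a polynomial-time algorithm that is correct with probability $3/4$ for every way of choosing the layers from $G_p$. The following proof uses the idea from \cite{FK} mentioned in the introduction.

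\begin{thm}\label{thm:adaptive}
Fix $k,r\ge2$ and $\epsilon\in(0,1)$. If $nd^r\to\infty$ and $d\le(1-\epsilon)\ln n$, then robustness is hard at $p$ for adaptive layers.
\end{thm}

\begin{IEEEproof}
Take $L$ as in Section~\ref{sec:weak} and let $n=\nu^{\lceil2/\epsilon\rceil}$. The number of nodes of $V_1$ that are isolated in $G_p$ is binomial with mean
\[
n(1-p)^{(k-1)n}=(1-o(1))ne^{-d}\ge(1-o(1))\nu^2 .
\]
So a.a.s.\ there are at least $\nu$ such nodes. Use the layers of Section~\ref{sec:weak}, placing $L$ on isolated nodes. For unsatisfiable $\varphi$, the proof of Lemma~\ref{lem:weak} used only the event $\mathcal E$, and it applies unchanged. For satisfiable $\varphi$, no inter-layer edge touches $L$, so both $L_\F$ and $V\setminus L_\F$ are closed by (iii).
\end{IEEEproof}

For $d\ge(1+\epsilon)\ln n$, the answer ``robust'' is a.a.s.\ correct by \cite{MPS}. With adaptive layers, the problem thus passes from hard to trivial at $d=(1+o(1))\ln n$.

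\section{An Efficient Test Above the Threshold}\label{sec:easy}

We return to layers that are fixed in advance. Alon and Kahale \cite{AK} introduced a scheme for sparse random instances in which spectral information handles a large core of the graph, and exhaustive search handles the small components that remain. Here the layers can join the nodes outside the core into one large component. We show that the scheme nevertheless works if one first passes to the largest closed set outside the core.

\begin{thm}\label{thm:easy}
There is an absolute constant $C$ such that, for all fixed $k,r\ge2$, robustness is easy at $p$ whenever $d\ge2r+C\sqrt r$. The probability of the answer ``unknown'' is $O(1/n)$.
\end{thm}

The proof needs two lemmas. The first rules out connected closed sets of intermediate size.

\begin{lem}\label{lem:small}
Suppose that $d\ge\max\{400,\,2r+4\sqrt d\}$. For any layers, the probability that $G$ has a connected closed set $S$ with $2\ln N\le|S|\le N/2$ is at most $2/N$.
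\end{lem}

Its proof, in Appendix~\ref{app:small}, counts such sets by comparison with a sparser network. The second lemma is deterministic, and certifies where closed sets can lie. Let $A$ be the adjacency matrix of $G_p$, and let $\mathbf 1_S$ be the indicator vector of $S$. If $S$ has $m$ nodes, of which $m_i$ lie in $V_i$, then as in \cite[Appendix A]{MPS} the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
\mathbf 1_S^{\top}(\E A)\mathbf 1_{V\setminus S}=p\Big((k-1)nm-m^2+\sum_{i=1}^km_i^2\Big)\ge dm\Big(1-\frac mN\Big).
\end{equation}

\begin{lem}\label{lem:core}
Let $N\ge72$, and let $G'$ be a spanning subgraph of $G_p$ whose adjacency matrix satisfies $\|A'-\E A\|\le\rho$, where $d\ge\max\{2r+6\rho,\,24\rho\}$. Starting from $V$, repeatedly delete a node that has fewer than $3d/4$ remaining neighbors in $G'$, and let $K$ be the final set. Then $|V\setminus K|\le N/8$, and every closed set of $G$ with at most $N/2$ nodes is disjoint from $K$.
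\end{lem}

\begin{IEEEproof}
If $|S|\ge N/9$, then by \eqref{eq:mean} the number of edges of $G'$ leaving $S$ is at least
\begin{equation}\label{eq:cut}
d|S|\Big(1-\frac{|S|}N\Big)-\rho\sqrt{|S|N}\ge|S|\Big(d\Big(1-\frac{|S|}N\Big)-3\rho\Big).
\end{equation}
Suppose that at least $\lfloor N/8\rfloor\ge N/9$ nodes are deleted, and let $S$ consist of the first $\lfloor N/8\rfloor$. Each of them has fewer than $3d/4$ neighbors in $G'$ outside $S$. By \eqref{eq:cut}, the average is at least $7d/8-3\rho\ge3d/4$. This contradiction proves the first claim.

Now let $S$ be closed in $G$, with $|S|\le N/2$. If $|S|\ge N/8$, then \eqref{eq:cut} gives $|\partial S|\ge(d/2-3\rho)|S|\ge r|S|$, which is impossible. So $|S|<N/8$. Suppose that $S'=S\cap K$ is nonempty. We have
\[
\mathbf 1_{S'}^{\top}A'\mathbf 1_{S'}\le p|S'|^2+\rho|S'|\le(d/4+\rho)|S'| .
\]
Hence some node of $S'$ has at most $d/4+\rho$ of its $G'$-neighbors in $S'$. It has at least $3d/4$ of them in $K$, and so at least $d/2-\rho\ge r$ in $K\setminus S$. This contradicts the assumption that $S$ is closed.
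\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:easy}]
We may take the constant $c$ in Proposition~\ref{prop:llv} to be a positive integer. Let $\rho=\lceil3c\sqrt d\,\rceil$. The ratio $(d-2r)/\sqrt d$ increases with $d$, so $d\ge2r+C\sqrt r$ implies
\[
\sqrt d\ge\frac{d-2r}{\sqrt d}\ge\frac{C}{\sqrt{2+C}} .
\]
For a large enough absolute constant $C$, the conditions on $d$ in Lemmas~\ref{lem:small} and~\ref{lem:core} therefore hold. For $N\ge72$, the algorithm is as follows.
\begin{enumerate}
\item Obtain $G'$ from $G_p$ by deleting all edges at nodes whose degree in $G_p$ exceeds $2d$. If $\|A'-\E A\|>\rho$, answer ``unknown.''
\item Compute the set $K$ of Lemma~\ref{lem:core}, and the largest subset $W$ of $V\setminus K$ that is closed in $G$. If a component of $G[W]$ has more than $2\lceil\log_2N\rceil$ nodes, answer ``unknown.''
\item For each nonempty subset $S$ of each component of $G[W]$, test whether $S$ is closed and $V\setminus S$ has a nonempty closed subset. Answer ``not robust'' if some $S$ passes, and ``robust'' otherwise.
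\end{enumerate}
Step 1 tests whether the rational matrices $\rho I\pm(A'-\E A)$ are positive semidefinite. Step 3 peels $O(N^3)$ sets. The running time is thus polynomial.

The answer ``not robust'' is clearly correct. Conversely, suppose that Step 3 is reached and that $G$ has disjoint nonempty closed sets $S_1,S_2$, with $|S_1|\le N/2$. By Lemma~\ref{lem:core}, $S_1\subseteq W$. Any component $S$ of $G[S_1]$ is closed, lies in one component of $G[W]$, and has $S_2\subseteq V\setminus S$. So $S$ passes the test, and the algorithm never errs.

It remains to bound the probability of ``unknown.'' By \eqref{eq:chernoff}, a node has degree above $2d$ in $G_p$ with probability at most $e^{-3d/8}\le d^{-2}$. Within a layer these events are independent. By Chebyshev's inequality, a layer has more than $5n/d$ such nodes with probability at most $1/(16n)$. If no layer does, there are at most $5N/d\le10/p$ such nodes in all. On the event of Proposition~\ref{prop:llv}, we then have $\|A'-\E A\|\le2c\sqrt{2d}\le\rho$. So Step 1 fails with probability $O(1/n)$. If it succeeds, the components of $G[W]$ are connected closed sets with at most $N/8$ nodes. By Lemma~\ref{lem:small}, the probability that Step 2 is reached and fails is at most $2/N$.
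\end{IEEEproof}

Both answers occur in the range of Theorem~\ref{thm:easy}. For constant $d$, empty layers a.a.s.\ leave isolated nodes, while complete layers give an $r$-robust network on the event $\mathcal E$. At constant $d$ above $2r+C\sqrt r$, the layers thus still decide whether the network is robust, and their effect can be computed efficiently.

\section{Summary and Future Work}\label{sec:conc}

We studied how many random interconnections are needed before the $r$-robustness of a network with arbitrary layers can be decided efficiently. Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $d\gg n^{-1/r}$. For layers fixed in advance, the required mean inter-layer degree lies between two positive constants for every $r\ge2$, and between $2r-C\sqrt{r\ln r}$ and $2r+C\sqrt r$ for $r\ge r_0(k)$. For adaptive layers it is $(1+o(1))\ln n$, which is the threshold of \cite{MPS}.

We have not optimized the constants, and our bounds are far apart for small $r$. It would be interesting to know whether there is an exact transition point for each $r$, and whether its second-order term has order $\sqrt r$. Our hard layers contain nodes of large degree, so it also remains to determine the range of hardness for layers of bounded degree.

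\appendices

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

\begin{IEEEproof}
{\it Rules.} We may assume that $\varphi$ has at least one clause, and that each clause lists three literals, with repetitions allowed. The {\it symbols} are $\T$, $\F$, both literals of every variable, and one symbol $z_\kappa$ for each clause $\kappa=\ell_1\vee\ell_2\vee\ell_3$. The {\it rules} are the triples
\[
(\ell;\T,\F),\qquad(\F;x,\bar x),\qquad(\T;\ell_1,z_\kappa),\qquad(z_\kappa;\ell_2,\ell_3),
\]
for all literals $\ell$, variables $x$ and clauses $\kappa$. A nonempty set $\sigma$ of symbols is {\it valid} if it contains $Y$ or $Z$ for every rule $(X;Y,Z)$ with $X\in\sigma$. We need three facts.

(R1) If $\varphi$ is satisfiable, the symbols split into two valid sets $\sigma_\T\ni\T$ and $\sigma_\F\ni\F$. To see this, fix a satisfying assignment, give $z_\kappa$ the value of $\ell_2\vee\ell_3$, and separate the true symbols from the false ones.

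(R2) If there are two disjoint valid sets, then $\varphi$ is satisfiable. Indeed, by the first and last types of rule, each valid set contains $\T$ or $\F$. So one of the sets, $\sigma$, contains $\T$, and the other contains $\F$. The other set contains a literal of every variable, so $\sigma$ contains no complementary pair. By the last two types of rule, $\sigma$ contains a literal of every clause.

(R3) For every nonempty proper set $\sigma$ of symbols, some rule $(X;Y,Z)$ has $X\in\sigma$ and $\{Y,Z\}\not\subseteq\sigma$. This holds because the digraph with arcs $X\to Y$ and $X\to Z$ is strongly connected. In it, every symbol reaches a literal, every literal points to $\T$ and $\F$, and every other symbol receives an arc from $\T$ or $\F$.

\medskip
{\it The base multigraph.} We build a multigraph $B$ whose vertices are labeled by symbols. A {\it bundle} is a set of $2r$ parallel edges. For each rule $(X;Y,Z)$, take a new star with a center labeled $X$, $w$ leaves labeled $Y$, and $w$ leaves labeled $Z$. Join every star vertex by a bundle to its own new vertex with the same label, called an {\it anchor}. Let $b_0$ be the number of vertices so far. Add $rb_0$ more anchors labeled $\T$ and $rb_0$ more labeled $\F$. Finally, for each symbol, arrange its anchors in a path and join consecutive ones by a bundle.

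The multigraph $B$ has $b=(2r+1)b_0\ge|\varphi|$ vertices and maximum degree at most $6r$. The vertices with any given label are connected through bundles and include an anchor. Orient the edges arbitrarily. Color them greedily with colors $1,\dots,12r$, so that edges sharing an end have different colors.

\medskip
{\it The graph $L$.} Let $P$ be the least prime with $P\equiv1\pmod4$ and $P\ge64r$, and put $\Delta=P+1$. Let $Q$ be the least prime with $Q\equiv1\pmod{4P}$ and $Q\ge\max\{b,q\}$. By the prime number theorem for arithmetic progressions, $P=O(r)$, and $Q=O(b+q)$ for fixed $r$. Let $\Gamma$ be the graph of Proposition~\ref{prop:lps}. It has $M=Q(Q^2-1)/2\ge\max\{b^3/3,4r,q\}$ nodes. By Petersen's theorem, a regular graph of even degree splits into 2-factors, and these can be found in polynomial time. Orienting their cycles gives permutations $\pi_1,\dots,\pi_{\Delta/2}$ such that the $\Delta$ neighbors of any node $g$ of $\Gamma$ are the distinct nodes $\pi_\gamma^{\pm1}(g)$.

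We define $L$ as a lift (see \cite{HLW}). Its nodes are the pairs $(u,g)$ with $u$ in $B$ and $g$ in $\Gamma$. The fiber of $u$ consists of the pairs with first coordinate $u$, and these inherit the label of $u$ and its type, star or anchor. Let $\Phi_0$ be any fiber labeled $\T$. There are two kinds of edges.
\begin{itemize}
\item For each edge $u\to u'$ of $B$ with color $\gamma$, join $(u,g)$ to $(u',\pi_\gamma(g))$ for all $g$.
\item For each anchor $u$ and each $\gamma>12r$, join $(u,g)$ to $(u,\pi_\gamma(g))$ for all $g$.
\end{itemize}
The edges at $(u,g)$ project to distinct edges of $\Gamma$ at $g$. So $L$ is simple and has maximum degree at most $\Delta$, and its cycles project to closed non-backtracking walks in $\Gamma$. Since $\nu=bM\le Q^4$, the girth of $L$ is at least
\begin{equation}\label{eq:girth}
2\log_PQ\ge\tfrac12\log_\Delta\nu .
\end{equation}
Each bundle becomes a $2r$-regular bipartite graph between two fibers. The star nodes induce a disjoint union of stars, and only the edges of these stars can join different labels.

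\medskip
{\it Property (i).} An anchor fiber induces $\Gamma$ with a $24r$-regular subgraph removed. By \eqref{eq:cheeger}, a set of $m\le M/2$ of its nodes sends at least
\[
\big(\tfrac12(\sqrt P-1)^2-24r\big)m\ge rm
\]
edges to the rest of the fiber. Here we used $(8\sqrt r-1)^2\ge50r$ for $r\ge2$. So a closed set $S$ that meets an anchor fiber contains more than half of it.

If $S$ meets the fiber at one end of a bundle, then it meets the fiber at the other end, since otherwise some node of $S$ has $2r$ outside neighbors. Let $\sigma(S)$ be the set of labels that occur in $S$. It follows that $S$ meets every fiber with a label in $\sigma(S)$, and holds a majority of each such anchor fiber. In particular, disjoint closed sets have disjoint label sets, so they never meet the same fiber.

Finally, suppose that $S$ meets a star fiber. It has more than $M/2$ nodes in the attached anchor fiber, and each has more than $r$ neighbors in $S$ within the star fiber. The bipartite graph between the two fibers is $2r$-regular, so $S$ has more than $M/4$ nodes in the star fiber.

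\medskip
{\it Property (ii).} The two label sets are disjoint and nonempty. By (R2), one of them is not valid; name the sets so that it is $\sigma(S_2)$. Then some rule $(X;Y,Z)$ has $X\in\sigma(S_2)$ and $Y,Z\notin\sigma(S_2)$. The set $S_2$ meets the fiber of the center of the corresponding star, and every node of this fiber has at least $2w$ neighbors outside $S_2$. In the same way, (R3) gives a fiber that meets $S_1$ and whose nodes have at least $w$ neighbors outside $S_1$.

\medskip
{\it Property (iii).} Let $L_\T$ and $L_\F$ consist of the nodes with labels in the sets $\sigma_\T$ and $\sigma_\F$ of (R1). Anchor nodes have no neighbors in the other part, and leaves have at most one. Centers have at most $w$, by validity. Each part contains at least $rb_0$ fibers, so each has at most $\frac{r+1}{2r+1}\nu\le(\frac12+\frac1{4r})\nu$ nodes.

\medskip
{\it Property (iv).} We use a witness-tree argument, of the kind that is standard for bootstrap percolation on locally tree-like graphs (compare \cite{BP}). Let $R_{-1}=\emptyset$ and let $R_0$ be the set of marked nodes. Obtain $R_{t+1}$ from $R_t$ by adding every star node of $L$ with at least one neighbor in $R_t$, and every anchor node with at least two. A node of $R_t\setminus R_{t-1}$ is said to have {\it time} $t$. Let $h=\lfloor\frac15\log_\Delta\nu\rfloor$.

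For each node of time $t\ge1$, choose {\it children} among its neighbors in $R_{t-1}$: one for a star node and two for an anchor node. We can and do choose a child of time exactly $t-1$. Now let $v$ have time $t\le h$, and follow children from $v$ until marked nodes are reached. Times decrease strictly, so each branch is a path of length at most $h$. By \eqref{eq:girth} the girth exceeds $2h$, so branches that separate never meet again. We obtain a subtree of $L$, rooted at $v$, that has at least $t+1$ nodes and whose childless nodes are all marked.

Suppose that this tree has $m$ nodes, of which $f$ are childless. Then $f-1$ nodes have two children. The nodes with one child are star nodes, and a path of star nodes in $L$ has at most three nodes. Each maximal run of one-child nodes sits directly above one of the other $2f-1$ nodes. Hence $m\le4(2f-1)\le8f$.

A subtree with $m$ nodes rooted at $v$ is determined by a walk of length $2(m-1)$ around it, so there are at most $\Delta^{2m}$ of them. The probability that $v$ has a tree as above with $m$ nodes is therefore at most $\Delta^{2m}(\Delta^{-64})^{m/8}=\Delta^{-6m}$. Summing over $m\ge1$ and over $m\ge h+1$, respectively, gives
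\[
\Prob(v\in R_h)\le2\Delta^{-6},\qquad
\Prob(v\text{ has time }h)\le2\Delta^{-6(h+1)}\le2\nu^{-6/5}.
\]
By the second bound, a.a.s.\ no node has time $h$, and then $R_{h+1}=R_h$. The event $v\in R_h$ depends only on marks within distance $h$ of $v$. So the variance of $|R_h|$ is at most $\nu\Delta^{2h+1}\le\Delta\nu^{7/5}$. By the first bound and Chebyshev's inequality, a.a.s.\ $|R_h|\le3\nu\Delta^{-6}\le\nu/\Delta^5$.

Put $J'=J\setminus R_h$. This set has no marked nodes, and it is nonempty because $|J|\ge3\nu/8$. A star node of $J'$ has no neighbor in $R_h$ and at most $w$ outside $J$. An anchor node of $J'$ has at most one neighbor in $R_h$ and none outside $J$. In both cases it has at most $w$ neighbors outside $J'$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

\begin{IEEEproof}
We first show that any graph on $N$ nodes has at most $N(er)^m$ connected closed sets of size $m$. The encoding is the one behind a counting lemma of Fomin and Villanger \cite{FV}. Start from a node of such a set $S$. Repeatedly examine the first unexamined node adjacent to the known part of $S$, and record $1$ if it lies in $S$ and $0$ otherwise. Stop when $m$ nodes of $S$ are known. The record has $m-1$ ones and, since $S$ is closed, at most $(r-1)m$ zeros. Pad it with zeros to length $rm-1$. The starting node and the padded record determine $S$, and the number of records is at most $\binom{rm-1}{m-1}\le\binom{rm}m\le(er)^m$.

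Now fix the layers and an integer $m\le N/2$. Let $Z_m$ be the number of connected closed sets of size $m$ in $G$. We claim that $\E Z_m\le Ne^{-m}$. For a set $S$ of size $m$, let $\mathcal D_S$ be the event that at most $rm$ edges of $G_p$ leave $S$. This event holds whenever $S$ is closed. The number of such edges is binomial, and its mean is bounded below in \eqref{eq:mean}. The function $y\mapsto(y-rm)^2/(2y)$ increases for $y\ge rm$, so we may use a lower bound for the mean in \eqref{eq:chernoff}.

If $m>N/4$, the mean is at least $dm/2$, and so
\[
\Prob(\mathcal D_S)\le\exp\big(-m(d/2-r)^2/d\big)\le e^{-4m}.
\]
There are at most $(eN/m)^m\le(4e)^m$ sets of size $m$. Hence $\E Z_m\le(4e^{-3})^m\le e^{-m}$.

If $m\le N/4$, the mean is at least $3dm/4$ and $rm\le dm/2$, so $\Prob(\mathcal D_S)\le e^{-dm/24}$. Let $\mathcal S$ be the family of $m$-sets that are closed in $G_1\cup\dots\cup G_k$. Let $c_p(S)$ be the probability that $G[S]$ is connected. The edges inside $S$ are independent of those leaving it, so
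\begin{equation}\label{eq:zm}
\E Z_m\le e^{-dm/24}\sum_{S\in\mathcal S}c_p(S).
\end{equation}

To bound the sum, consider the same layers with edge probability $p'=1/N\le p$. This network can be obtained from $G$ by keeping each inter-layer edge with probability $p'/p\ge1/(2d)$. A spanning tree of $G[S]$ has fewer than $m$ edges, so $c_{p'}(S)\ge(2d)^{-m}c_p(S)$. In the sparser network, no inter-layer edge leaves $S$ with probability at least $(1-1/N)^{mN}\ge4^{-m}$, independently of the edges inside $S$. In that case a set $S\in\mathcal S$ is closed in the sparser network. The counting bound of the first paragraph, applied to this network, gives
\[
\sum_{S\in\mathcal S}4^{-m}(2d)^{-m}c_p(S)\le N(er)^m .
\]
Substituting into \eqref{eq:zm} and using $r\le d/2$ and $d\ge400$, we obtain
\[
\E Z_m\le N\big(4ed^2e^{-d/24}\big)^m\le Ne^{-m}.
\]
This proves the claim. The probability in the lemma is therefore at most $\sum_{m\ge2\ln N}Ne^{-m}\le2/N$.
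\end{IEEEproof}

\end{document}
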